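# Polynomial-Time Few-Shot Learning of Linear Ranking Functions with Two Guesses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study users whose ratings in $\{1,\dots,k\}$ are given by linear ranking functions on $\mathbb R^n$ with normal vectors in a common unknown $r$-dimensional subspace. Each user has their own thresholds and their own arbitrary item distribution, and no margin is assumed. For every fixed $r$, we give a polynomial-time algorithm that learns from earlier users and then needs only $\tilde O((r+k)/\epsilon)$ ratings of a new user to name *two* ranks that contain the next rating with probability $1-\epsilon$. This number of ratings is independent of $n$ and optimal up to logarithmic factors. One guess does not suffice, even for $r=2$, unless intersections of two halfspaces are PAC learnable in polynomial time. If they are not, then for large $k$ the number of guesses needed is $\Theta(r)$ for decision lists and $2^{\Theta(r)}$ for multiclass linear classifiers.

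## 1 Introduction

A *linear ranking function* cuts $\mathbb R^n$ into $k$ ordered slabs by parallel hyperplanes. It is the basic model of a user's ratings in ordinal regression. Nakamura [17] compared this class with the decision lists obtained by learning the $k-1$ hyperplanes separately, and obtained graph dimensions $\Theta(n+k)$ and $\Omega(nk)$. His motivation was to acquire the preference of a new user from few ratings.

When items have many features, $n+k$ ratings are still too many. The standard remedy is to assume that the normal vectors of all users lie in one subspace of small dimension $r$, as in collaborative filtering with personal thresholds [19]. If the subspace were known, about $r+k$ ratings would suffice.

Without computational limits, earlier users can take the place of this knowledge under arbitrary distributions. See Baxter [7] and, for halfspaces, Aliakbarpour et al. [2]. Those methods solve a nonconvex fitting problem. Known efficient methods need further assumptions, such as log-concave item distributions [6], linear regression with well-behaved covariates [21], or a margin together with a representation that is a set of coordinates [5]. We know of no earlier polynomial-time method that predicts ranks from a dimension-independent number of ratings under arbitrary distributions, even for $r=2$.

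In this paper, we show that the full statistical benefit of the subspace is available in polynomial time, provided the learner may name two of the $k$ ranks. For each fixed $r$, polynomially many earlier users supply $O(r\log 2r)$ ratings each, and the new user supplies $\tilde O((r+k)/\epsilon)$ ratings. Prediction with lists has been studied for its statistical power [9, 18]. Here its role is computational.

We also compare linear ranking functions with two larger classes. The table gives the number of guesses that a polynomial-time learner needs when $k$ is large and the new user supplies a number of ratings independent of $n$.

| Class | Sufficient | Necessary |
|---|---|---|
| Linear ranking functions ($r\ge2$) | $2$ | $2$ |
| Decision lists | $3r+2$ | $\lfloor r/2\rfloor+1$ |
| Multiclass linear classifiers | $2^r$ | $2^{\lfloor r/2\rfloor}$ |

The upper bounds are unconditional. The lower bounds assume that intersections of two halfspaces cannot be PAC learned in polynomial time. This is a long-standing open problem, for which the best known algorithms take time exponential in about $\sqrt n$ [3, 24]. Under this assumption, splitting ordinal regression into $k-1$ separate binary problems loses everything. In the worst case such a binary problem cannot even be weakly learned, whereas joint learning discards all but two ranks.

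Our learner never looks for the subspace. Given several triples of items, a *pattern* says which item of each triple has the middle rank. We construct one polynomial for each pattern, so that the polynomials sum to zero and each is positive whenever its pattern can occur. After linearization, the earlier users yield a convex program. Every solution of it forbids some pattern on every list of triples, and this is enough to predict two ranks.

The main work is to construct such polynomials without a margin. We combine Forster's scaling [10], an inequality of Gurvits [13], and the idea of postselection [1]. The relation between scaling and invariant components of tensor powers is studied in general by Franks and Walter [11]. Learning through forbidden patterns is used in [8], and is related to learning by refutation [23].

Section 2 defines the problem. Section 3 gives the algorithm for linear ranking functions, and Section 4 treats the larger classes. Lower bounds are proved in Section 5, and Section 6 lists what remains open.

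## 2 Linear Ranking Functions over a Shared Subspace

Write $[m]=\{1,\dots,m\}$ and $K=[k]$, where $k\ge2$. We consider three classes of functions from $\mathbb R^r$ to $K$.

- LR: $f(z)=\min\{y: u\cdot z<b_y\}$, where $b_1\le\dots\le b_{k-1}$ and $b_k=\infty$.
- DL: $f(z)=\min\{y: u_y\cdot z<b_y\}$, where $b_k=\infty$.
- MC: $f(z)$ is the least $y$ that maximizes $u_y\cdot z-b_y$.

On a finite set of points, all the comparisons can be made strict without changing the values of $f$. For small $\eta>0$, decrease each $b_y$ by $\eta$ in LR and DL, and increase $b_y$ by $y\eta$ in MC.

**Problem 1** *Let $\mathcal F$ be one of these classes. A* user *is a pair $(f,\mathcal D)$, where $f\in\mathcal F$ and $\mathcal D$ is a distribution on* items *in $\mathbb Q^n$ of bit length at most $B$. An* example *of this user is $(x,f(Wx))$ with $x\sim\mathcal D$. The matrix $W\in\mathbb R^{r\times n}$ is unknown and common to all users. Users are drawn independently from an arbitrary unknown distribution.*

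*Given $s_0$ independent examples from each of $T$ earlier users and $s$ independent examples of a new user, find a function $\Lambda$ that maps each item to a list of at most $L$ ranks. The* risk *is the overall probability that $y\notin\Lambda(x)$ for a further example $(x,y)$ of the new user.*

Running time includes the evaluation of $\Lambda$. For fixed $r$, $k$ and target risk, a learner is an *efficient few-shot learner* if $s$ is independent of $n$ and $B$, while $T$, $s_0$ and the running time are polynomial in $n$ and $B$.

## 3 Efficient Learning of LR

### 3.1 Learning from Certificates

Fix $\mathcal F$ and a partial function $\psi:K^p\to[Q]$ with $Q\geq 2$. For LR we will take $p=Q=3$ and let $\psi(y_1,y_2,y_3)$ be the position of the median, defined when the three ranks are distinct.

Let $Z=(z_{j,a})$ be an $m\times p$ array of points of $\mathbb R^r$. A pattern $\pi\in[Q]^m$ is *feasible* for $Z$ if some $f\in\mathcal F$ satisfies
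$$\psi(f(z_{j,1}),\dots,f(z_{j,p}))=\pi_j\qquad\text{for all }j\in[m].$$
Since comparisons can be made strict, feasibility of $\pi$ is an open condition on $Z$.

A *certificate* of length $m$ consists of polynomials $P_\pi(Z)$, $\pi\in[Q]^m$, with rational coefficients, and a nonzero polynomial $G(Z)$, such that
$$\sum_\pi P_\pi\equiv0,\qquad P_\pi(Z)>0\ \text{ whenever $\pi$ is feasible for $Z$ and $G(Z)\ne0$.}\tag{1}$$

Suppose that we have a certificate whose $P_\pi$ have degree at most $D$. Fix an integer array $\Gamma$ with $G(\Gamma)\neq0$. For an $m\times p$ array $X$ of items, let $\Phi_\pi(X)\in\mathbb Q^N$ be the coefficient vector of the polynomial
$$(W',t)\mapsto P_\pi(W'X+t\Gamma).$$
Here $W'\in\mathbb R^{r\times n}$ acts on each item, $t\in\mathbb R$, and $N\le(rn+2)^D$.

Given $\theta\in\mathbb R^N$, call $\pi$ *admissible* for $X$ if $\theta\cdot\Phi_\pi(X)\ge1$. Since $\sum_\pi\Phi_\pi(X)=0$, *every array has an inadmissible pattern, whatever $\theta$ is.*

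A $p$-tuple of examples is *valid* if $\psi$ is defined on its ranks, and the result is its *value*. Any $m$ valid tuples give an array of items and a pattern of values. A sample is *consistent with $\theta$* if this pattern is admissible for every choice of $m$ valid tuples from the sample, repetitions allowed.

**Lemma 1** *From $T$ earlier users with $pm$ examples each, one convex quadratic program yields a vector $\theta$ with the following property. For $s\ge pm$, the sample of the new user is consistent with $\theta$ with probability at least $1-s^{pm}N/(T+1)$.*

(Proof) Consistency of one sample of size $pm$ amounts to at most $(pm)^{pm}$ linear inequalities in $\theta$. We first show that the inequalities of any finite set of users have a common solution.

For each observed pair $(X,\pi)$, the pattern $\pi$ is feasible for $WX$. Hence it is feasible for $Z_t=(1-t)WX+t\Gamma$ when $t>0$ is small. The polynomial $t\mapsto G(Z_t)$ is nonzero at $t=1$, so it is nonzero for all small $t>0$. Thus one value of $t$ gives $P_\pi(Z_t)>0$ for all observed pairs. A large multiple of the vector of monomials in $((1-t)W,t)$ is then a solution.

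Let $\theta$ be the solution of least Euclidean norm for the $T$ users. It can be computed exactly in time polynomial in the size of the program [15].

Now consider $T+1$ users with $pm$ examples each. By the optimality conditions and Carathéodory's theorem, their least-norm solution is a nonnegative combination of the normals of at most $N$ tight inequalities. Deleting a user who owns none of these leaves the solution unchanged. By symmetry, the last user violates the solution of the first $T$ with probability at most $N/(T+1)$. A union bound over the $pm$-element subsets of the new sample completes the proof. □

Choose an integer $C\ge1$ with $\big((Q-\tfrac12)/(Q-1)\big)^C\ge eC$, and let $M=Cm$. For $Q=3$ we can take $C=20$.

For a sequence of $M$ tuples of items, let $H\subseteq[Q]^M$ be the set of words whose restriction to every $m$ positions is admissible. On no $m$ positions does $H$ show all $Q^m$ patterns. That is, its VC dimension in the sense of [17] is less than $m$. The theorem of Karpovsky and Milman [14] states that such a set satisfies the first inequality in
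$$|H|\le\sum_{i<m}\binom Mi(Q-1)^{M-i}\le(Q-1)^M(eC)^m\le(Q-\tfrac12)^M.\tag{2}$$

Given valid tuples $\tau_1,\dots,\tau_M$ from the sample and an index $j\in[M]$, define a *predictor* $g$ as follows. For a $p$-tuple $\mathbf x$ of items, replace the items of $\tau_j$ by $\mathbf x$ and form $H$. Among the words of $H$ that begin with the values of $\tau_1,\dots,\tau_{j-1}$, let $g(\mathbf x,c)$ be the fraction whose $j$th letter is $c$. If there is no such word, let $g(\mathbf x,c)=1/Q$. In either case $\sum_c g(\mathbf x,c)=1$.

**Lemma 2** *Suppose that the sample is consistent with $\theta$. For every distribution $\mu$ on its valid tuples, some predictor satisfies*
$$\mathbb E_{\tau\sim\mu}\,g(\text{items of }\tau,\ \text{value of }\tau)\ge 1/(Q-\tfrac12).$$

(Proof) Draw $\tau_1,\dots,\tau_M$ independently from $\mu$, and draw $j$ uniformly. Replacing $\tau_j$ by an independent $\tau\sim\mu$ does not change the law of the sequence. So the average of the left side is $\mathbb E\,\frac1M\sum_j\beta_j$, where $\beta_j$ is the fraction of words of $H$ that are correct at position $j$ among those correct before $j$.

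By consistency, the correct word lies in $H$, and so $\prod_j\beta_j=1/|H|$. The claim follows from (2) and the inequality of arithmetic and geometric means. □

We will use a standard form of boosting [12].

**Lemma 3** *Let $I$ be finite and $0<\gamma\le1$. Suppose that for every distribution $\nu$ on $I$ we can find $h:I\to[-1,1]$ whose* edge *$\mathbb E_\nu h$ is at least $\gamma$. Then $R>4\gamma^{-2}\ln|I|$ calls produce functions whose sum $F$ is positive on all of $I$.*

(Proof) Give each $i$ weight $1$. In each round, use the normalized weights as $\nu$, and then multiply the weight of $i$ by $1-\gamma h(i)/2$. The final total weight is at most $|I|e^{-R\gamma^2/2}$. Since $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$, the final weight of $i$ is at least $e^{-\gamma F(i)/2-R\gamma^2/4}$. Hence $\gamma F(i)/2\ge R\gamma^2/4-\ln|I|>0$. □

### 3.2 A Certificate for LR

We need two known inequalities.

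**Lemma 4 (Tropp [22])** *Let $Y_j$ be independent positive semidefinite $r\times r$ matrices with $\|Y_j\|\le b$ and $\sum_j\mathbb EY_j=aI$. For $0<\delta<1$,*
$$\Pr\Big(\lambda_{\min}\big(\textstyle\sum_jY_j\big)\le(1-\delta)a\Big)\le re^{-\delta^2a/(2b)}.$$

**Lemma 5 (Gurvits [13])** *Let $P$ be a homogeneous polynomial of degree $\ell$ in $\ell$ variables with nonnegative coefficients. Suppose that $P(x)\ne0$ whenever all $x_i$ have positive real part. Then the coefficient of $x_1\cdots x_\ell$ is at least $(\ell!/\ell^\ell)\inf_{x>0}P(x)/(x_1\cdots x_\ell)$.*

The next construction starts from a test that recognizes an infeasible pattern once the triples are suitably scaled. We then keep only the part of the test that is insensitive to scaling. The resulting polynomials behave as if the scaling had been performed, although they never compute it.

**Theorem 1** *For LR and the median function $\psi$, there is a certificate of length $m=\lceil100r\ln(2r)\rceil$ that does not depend on $k$. The polynomials $P_\pi$ have degree $\mathrm{poly}(r)$, and they and $\Gamma$ can be computed in time $2^{\mathrm{poly}(r)}$.*

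(Proof) Let $d=3m$. Let $\Xi$ be the $r\times d$ matrix with columns
$$\xi_{j,a}=3z_{j,a}-(z_{j,1}+z_{j,2}+z_{j,3}),$$
and define
$$A_j=\sum_{a=1}^3\xi_{j,a}\xi_{j,a}^\top,\qquad\rho(\alpha)=\det\sum_{j=1}^m\alpha_jA_j.$$
Let $G$ be the product of all $r\times r$ minors of $(\xi_{1,1},\dots,\xi_{m,1})$. For $\Gamma$ take $z_{j,1}=(1,j,\dots,j^{r-1})$ and $z_{j,2}=z_{j,3}=0$.

*Step 1: Scaling.* If $v_1<v_2<v_3$ have sum zero, then $v_3-v_1>3|v_2|$. Hence
$$v_1^2+v_2^2+v_3^2=\tfrac32v_2^2+\tfrac12(v_3-v_1)^2>6v_2^2.$$
So for every feasible $\pi$ there is a vector $u$ such that
$$6(u\cdot\xi_{j,\pi_j})^2<u^\top A_ju\qquad\text{for all }j.\tag{3}$$

Assume that $G(Z)\neq0$. By the Cauchy–Binet formula, $\rho$ has nonnegative coefficients, and every product of $r$ distinct variables has a positive coefficient. On the set $\{\alpha>0:\prod_j\alpha_j=1\}$, the product of the $r$ largest coordinates tends to infinity as $\alpha$ leaves every compact subset, because $r<m$. Therefore the scale-invariant function $\rho(\alpha)/\prod_j\alpha_j^{r/m}$ attains a positive minimum at some $\alpha^*>0$.

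We *normalize* $\Xi$ by replacing each $\xi_{j,a}$ with $\sqrt{\alpha_j^*}\,(\sum_l\alpha^*_lA_l)^{-1/2}\xi_{j,a}$. This preserves the solvability of (3). After normalization,
$$\sum_jA_j=I,\qquad\rho(\alpha)\ge\prod_j\alpha_j^{r/m}\quad(\alpha>0),\qquad\operatorname{tr}A_j=\frac rm.\tag{4}$$
The last identity follows by differentiating at $\alpha=(1,\dots,1)$, where the inequality is an equality.

Let $V=\Xi^\top\Xi$ for the normalized $\Xi$. For a $d\times d$ matrix $U$, let $U[\pi]$ be obtained by deleting the rows and columns $(j,\pi_j)$, $j\in[m]$. In operator norm,
$$\|V[\pi]\|=1-\lambda_{\min}\Big(\sum_j\xi_{j,\pi_j}\xi_{j,\pi_j}^\top\Big).$$
Summing (3) over $j$ shows that this least eigenvalue is below $1/6$ for feasible $\pi$. For uniformly random $\pi$, apply Lemma 4 with $a=1/3$, $b=r/m$ and $\delta=1/4$. The least eigenvalue is at most $1/4$ with probability at most $re^{-m/(96r)}<1$. Thus
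$$\|V[\pi]\|>\tfrac56\ \text{ for every feasible }\pi,\qquad\|V[\pi]\|<\tfrac34\ \text{ for some }\pi.\tag{5}$$

*Step 2: A random experiment that estimates $V$.* Number the columns by $[d]$, and let $\mathrm i=\sqrt{-1}$. An *outcome* is a tuple $o=(v,w,c,S)$, where $v,w\in[d]$, $c\in\{0,1,2,3\}$, and $S\subseteq[d]$ has $r-1$ elements. For any complex $r\times d$ matrix $\Xi$, put
$$\Delta_o(\Xi)=\det\big(\xi_v+\mathrm i^c\xi_w,\ (\xi_l)_{l\in S}\big).$$
For complex matrices $\Xi$ and $\Xi'$, we have
$$\sum_o\Delta_o(\Xi)\overline{\Delta_o(\Xi')}=8dr\det(\Xi\,\Xi'^*).\tag{6}$$
Indeed, summation over $c$ cancels the cross terms. Each set of $r$ columns is then counted $8dr$ times, and Cauchy–Binet applies.

If $\Xi\Xi^*=I$, it follows that $|\Delta_o(\Xi)|^2/(8dr)$ is a probability distribution on outcomes. By Cauchy–Binet again,
$$\sum_S|\det(y,(\xi_l)_{l\in S})|^2=\det(I+yy^*)-\det I=\|y\|^2.$$
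So the marginal probability of $(v,w,c)$ is $\|\xi_v+\mathrm i^c\xi_w\|^2/(8dr)$. Polarization gives
$$(\Xi^*\Xi)_{vw}=2dr\sum_{c=0}^3\mathrm i^{-c}\Pr(v,w,c).\tag{7}$$

For a sequence $\mathbf o=(o_1,\dots,o_J)$ of outcomes, define a matrix $\hat V$ by the right side of (7), with empirical frequencies in place of probabilities. Let $\phi(\mathbf o)$ be the first pattern with $\|\hat V[\pi]\|\le19/24$, or a fixed pattern if there is none. The map $\phi$ does not depend on $Z$.

Put $\eta=1/(192d^2r)$. Choose a multiple $J=\mathrm{poly}(r)$ of $m$ such that, with $\kappa=Jr/m$,
$$8d^2e^{-2J\eta^2}<(3e\sqrt\kappa)^{-m}.\tag{8}$$

For $t\in\mathbb C^m$, let $\Xi(t)$ be obtained by multiplying the three columns of triple $j$ by $t_j$. Suppose that $\Xi$ is normalized and all $|t_j|=1$. Then $\Xi(t)\Xi(t)^*=I$. Also, $\Xi(t)^*\Xi(t)$ is conjugate to $V$ by a diagonal unitary matrix, so it too satisfies (5).

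Draw $J$ independent outcomes from the distribution of $\Xi(t)$. If all $4d^2$ frequencies are accurate to within $\eta$, then
$$\|\hat V-\Xi(t)^*\Xi(t)\|\le8d^2r\eta=\tfrac1{24}.$$
In that case (5) shows that some pattern passes the test defining $\phi$, and that no feasible pattern does. By Hoeffding's inequality and (8),
$$\sum_{\mathbf o:\,\phi(\mathbf o)=\pi}\ \prod_{l=1}^J|\Delta_{o_l}(\Xi(t))|^2<(8dr)^J(3e\sqrt\kappa)^{-m}\qquad\text{for every feasible }\pi.\tag{9}$$

*Step 3: The polynomials.* For arbitrary, not necessarily normalized $\Xi$, let $\zeta_{\mathbf o}$ be the coefficient of $(t_1\cdots t_m)^\kappa$ in $\prod_l\Delta_{o_l}(\Xi(t))$. Define
$$q_\pi=\sum_{\mathbf o:\,\phi(\mathbf o)=\pi}|\zeta_{\mathbf o}|^2,\qquad q=\sum_\pi q_\pi,\qquad P_\pi=q-3^mq_\pi.$$
These are integer polynomials of degree at most $2rJ$ in the real array $Z$, and $\sum_\pi P_\pi\equiv0$. There are $2^{\mathrm{poly}(r)}$ sequences $\mathbf o$, and $\phi$ is computed by exact tests of positive semidefiniteness. This gives the stated construction time.

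It remains to show that $q_\pi<3^{-m}q$ when $\pi$ is feasible and $G(Z)\ne0$. Multiplying $\Xi$ on the left by a matrix $U$ multiplies every $\zeta_{\mathbf o}$ by $(\det U)^J$. Multiplying triple $j$ by $\lambda$ multiplies every $\zeta_{\mathbf o}$ by $\lambda^\kappa$. We may therefore assume that $\Xi$ is normalized.

Each $\zeta_{\mathbf o}$ is a Fourier coefficient on the torus $|t_1|=\dots=|t_m|=1$. So $|\zeta_{\mathbf o}|^2$ is at most the average of $\prod_l|\Delta_{o_l}(\Xi(t))|^2$ over the torus. By (9),
$$q_\pi<(8dr)^J(3e\sqrt\kappa)^{-m}.\tag{10}$$

To bound $q$ from below, apply (6) to $\Xi(t)$ and $\Xi(t')$. Its right side becomes $8dr\,\rho(t_1\overline{t'_1},\dots,t_m\overline{t'_m})$. Raising both sides to the power $J$ and comparing coefficients gives $q=(8dr)^J\beta$, where $\beta$ is the coefficient of $(\alpha_1\cdots\alpha_m)^\kappa$ in $\rho^J$.

Substitute $\alpha_j=(x_{j1}+\dots+x_{j\kappa})/\kappa$ in $\rho^J$. The result is homogeneous of degree $\kappa m$ in $\kappa m$ variables and has nonnegative coefficients. It does not vanish when all variables have positive real part, since $\sum_j\alpha_jA_j$ then has positive definite Hermitian part. By (4), at positive points it is at least $\prod_j\alpha_j^\kappa\ge\prod_{j,l}x_{jl}$. Lemma 5 yields
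$$\beta\,(\kappa!/\kappa^\kappa)^m\ge(\kappa m)!/(\kappa m)^{\kappa m}\ge e^{-\kappa m}.$$
Since $\kappa!\le e\sqrt\kappa(\kappa/e)^\kappa$, we get $\beta\ge(e\sqrt\kappa)^{-m}$. Together with (10), this proves $q_\pi<3^{-m}q$. □

### 3.3 Prediction with Two Guesses

Let $(x_1,y_1),\dots,(x_s,y_s)$ be the sample of the new user. For each $b\in K$, we want to exclude one of the three possible values of $\operatorname{sgn}(y-b)$. A single predictor will serve all $b$ at once, which is why the bound is additive in $r$ and $k$.

For a predictor $g$, let $\bar g(x,x',x'')$ be the probability that $g$ assigns to the position of $x'$, averaged over the six orderings of the three arguments. Then $0\le\bar g\le1$, and $\bar g$ is symmetric in its first and third arguments. Moreover,
$$\bar g(x,x',x'')+\bar g(x',x'',x)+\bar g(x'',x,x')=1.\tag{11}$$

A *basic hypothesis* is a function $h(x,b,c)$, with $b\in K$ and $c\in\{-1,0,1\}$. It is specified by one predictor $g$ and, separately for each $b$, one of the following forms:

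1. $h=0$.
2. $h=\frac13-\mathbf 1[c=c_0]$, where $c_0\in\{-1,0,1\}$.
3. $h=(\bar g(x,x',x'')-t)(\mathbf 1[c=c_0]-\mathbf 1[c=0])$, where $c_0\in\{-1,1\}$, $t\in\{0,1\}$, and $x',x''$ are items of the sample.

We always have $|h|\le1$ and $\sum_ch(x,b,c)=0$. Given $\theta$, a basic hypothesis is described by $3M+2k$ examples and one of $M8^k$ tags.

**Lemma 6** *Suppose that the sample is consistent with $\theta$. For every distribution $\nu$ on $[s]\times K$, some basic hypothesis satisfies*
$$\mathbb E_{(i,b)\sim\nu}\,h(x_i,b,\operatorname{sgn}(y_i-b))\ge1/120.$$

(Proof) Consider only those $b$ that have positive probability. Let $p_{b,c}$ be the conditional probability of $\operatorname{sgn}(y_i-b)=c$ given $b$. If some $p_{b,c}<1/4$, form 2 has conditional edge at least $1/12$.

Call the other $b$ *balanced*, and suppose that there is at least one. For balanced $b$, let $\nu_{b,c}$ be the conditional law of the example given $b$ and $c$. Generate a valid triple as follows. Draw $b$ from $\nu$ conditioned on being balanced, draw one example independently from each of the three laws $\nu_{b,c}$, and order them at random. Let $g$ be given by Lemma 2 for this distribution.

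Write $\langle c,c',c''\rangle_b$ for the mean of $\bar g$ under $\nu_{b,c}\times\nu_{b,c'}\times\nu_{b,c''}$, and put $\delta_b=\langle-1,0,1\rangle_b-\frac13$. The average of $\delta_b$ over balanced $b$ is at least $\frac25-\frac13=\frac1{15}$. By (11), $\langle0,0,0\rangle_b=\frac13$. The symmetry of $\bar g$ now gives
$$\delta_b=\big(\langle-1,0,1\rangle_b-\langle0,0,1\rangle_b\big)+\big(\langle1,0,0\rangle_b-\langle0,0,0\rangle_b\big).$$
One of these two differences is at least $\delta_b/2$. So there are $c_0\in\{-1,1\}$ and sample items $x',x''$ such that the means $a_c$ of $\bar g(\cdot,x',x'')$ under $\nu_{b,c}$ satisfy $a_{c_0}-a_0\ge\delta_b/2$.

The conditional edge of form 3 is $p_{b,c_0}(a_{c_0}-t)-p_{b,0}(a_0-t)$. If $\delta_b>0$, this is at least $\delta_b/8$ at $t=a_0\in[0,1]$. Being affine in $t$, it is at least as large at $t=0$ or at $t=1$. If $\delta_b\le0$, form 1 has edge at least $\delta_b/8$. Thus the average edge over balanced $b$ is at least $1/120$. □

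**Theorem 2** *For LR and $0<\epsilon<1$, Problem 1 can be solved with $L=2$ and risk at most $\epsilon$, using*
$$s=O\!\left(\frac{r\log(2r)+k}{\epsilon}\,\log^2\frac{2rk}{\epsilon}\right),\qquad s_0=O(r\log 2r),\qquad T\le(nk/\epsilon)^{\mathrm{poly}(r)}.$$
*The learner is deterministic and runs in time $(nkB/\epsilon)^{\mathrm{poly}(r)}$.*

(Proof) Use the certificate of Theorem 1. Compute $\theta$ by Lemma 1, with $s_0=3m$ and $T=\lceil3s^{3m}N/\epsilon\rceil$. The new sample is consistent with $\theta$ except with probability $\epsilon/3$.

Run the procedure of Lemma 3 on $I=[s]\times K$, with $\gamma=1/120$ and $R=O(\log(sk))$ rounds. In each round take a basic hypothesis of largest edge. It is found by enumerating the at most $Ms^{3M}$ predictors and optimizing the form separately for each $b$. If the sample has no valid triple, only forms 1 and 2 are needed. Let $F$ be the sum of the chosen hypotheses, and output
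$$\Lambda(x)=\{y\in K:\ F(x,b,\operatorname{sgn}(y-b))>0\text{ for all }b\in K\}.$$
All these computations are rational and fit within the stated time.

If $\Lambda(x)$ contained $y<y'<y''$, then $F(x,y',c)$ would be positive for all three values of $c$. These three numbers sum to zero, so $|\Lambda(x)|\le2$ for every $x$. If the sample is consistent with $\theta$, Lemmas 3 and 6 show that $y_i\in\Lambda(x_i)$ for all $i$.

We finish with the sample compression argument [16]. Condition on $\theta$ and on the new user. The $s$ examples are then independent and identically distributed. The function $\Lambda$ is described by $\ell=R(3M+2k)$ of them and $R$ tags. Fix their indices and the tags. The probability that the described function has error above $\epsilon/3$ and yet covers all the other examples is at most $e^{-\epsilon(s-\ell)/3}$. A union bound over descriptions gives
$$s^\ell(M8^k)^Re^{-\epsilon(s-\ell)/3},$$
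which is at most $\epsilon/3$ for the stated $s$. The risk is therefore at most $\epsilon$. □

**Remark 1** *Choosing a random member of $\Lambda(x)$ predicts the exact rank with probability at least $(1-\epsilon)/2$, however large $k$ is. Under the assumption of Theorem 4 below, the constant $1/2$ is optimal for $r\ge2$.*

## 4 Efficient Learning of DL and MC

For the larger classes we obtain certificates by compactness. The next lemma adapts classical ideas on the separation of semialgebraic sets, namely the space of real places and Abhyankar's inequality; see [4]. We give a direct proof. Signs are identified with elements of $\mathbb F_2$, so that multiplication of signs becomes addition.

**Lemma 7** *Let $\varphi_1,\dots,\varphi_w$ be nonzero polynomials over $\mathbb Q$ in $\ell$ variables, and let $\sigma(Z)\in\mathbb F_2^w$ be their sign vector at points where none vanishes. Let $\Sigma$ be a finite set, and assign a subset $\mathcal R(\sigma)\subseteq\Sigma$ to each $\sigma\in\mathbb F_2^w$. Suppose that $\bigcup_{\sigma\in A}\mathcal R(\sigma)\ne\Sigma$ for every affine subspace $A$ of dimension at most $\ell$.*

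*Then there are polynomials $P_\pi$, $\pi\in\Sigma$, over $\mathbb Q$ with sum zero, and a nonzero multiple $G$ of $\prod_i\varphi_i$, such that $P_\pi(Z)>0$ whenever $G(Z)\neq0$ and $\pi\in\mathcal R(\sigma(Z))$.*

(Proof) Let $\Omega$ be the dense set of points of $\mathbb R^\ell$ whose coordinates are algebraically independent over $\mathbb Q$. Every nonzero rational function over $\mathbb Q$ is defined and nonzero on $\Omega$. Let $\mathcal B$ be the countable algebra of rational functions over $\mathbb Q$ that are bounded on $\Omega$. Map $\Omega$ into $\mathbb R^{\mathcal B}$ by evaluation. The closure $\overline\Omega$ of the image is compact and metrizable.

Fix $\omega\in\overline\Omega$, and take limits as $Z\in\Omega$ tends to $\omega$ in this space. For each nonzero rational function $h$, both $1/(1+h^2)$ and $h/(1+h^2)$ belong to $\mathcal B$. So either $h$ has a finite limit or $|h|\to\infty$. Call $h$ a *unit* if its limit is finite and nonzero. A unit has constant sign near $\omega$. If a positive power of $h$ is a unit, then so is $h$.

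Any $\ell+1$ of the $\varphi_i$ satisfy a nontrivial polynomial relation over $\mathbb Q$. Some ratio of two distinct monomials of this relation is a unit. Otherwise one monomial would dominate all the others in the limit, which is impossible in a vanishing sum. Divide the exponent vector of that ratio by the greatest common divisor of its entries. This gives a unit $\prod_i\varphi_i^{a_i}$ that involves only the chosen polynomials and has at least one odd exponent.

Let $E$ be the subspace of those $v\in\mathbb F_2^w$ for which $v\cdot\sigma(Z)$ is constant near $\omega$. We have shown that any $\ell+1$ standard basis vectors are dependent modulo $E$. Thus $E$ has codimension at most $\ell$, and near $\omega$ the vector $\sigma(Z)$ stays in an affine subspace of dimension at most $\ell$. By hypothesis, some fixed $\pi$ is missing from $\mathcal R(\sigma(Z))$ for all $Z\in\Omega$ near $\omega$.

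A partition of unity therefore gives continuous functions $\chi_\pi$ on $\overline\Omega$ with sum $1$, such that $\chi_\pi(Z)=0$ whenever $Z\in\Omega$ and $\pi\in\mathcal R(\sigma(Z))$. The algebra $\mathcal B$ contains $\mathbb Q$ and separates the points of $\overline\Omega$. By the Stone–Weierstrass theorem, there are $h_\pi\in\mathcal B$ uniformly within $1/(4|\Sigma|)$ of $\chi_\pi$. Then
$$\sum_{\pi'}h_{\pi'}(Z)-|\Sigma|\,h_\pi(Z)\ge\tfrac12\qquad\text{for }Z\in\Omega,\ \pi\in\mathcal R(\sigma(Z)).$$

Let $G_0$ be a common denominator of the $h_\pi$. Let $P_\pi$ be $G_0^2$ times the left side, and let $G=G_0\prod_i\varphi_i$. On $\{G\ne0\}$, the sign vector is locally constant in the Euclidean topology. The inequality therefore extends to this set by continuity. □

**Theorem 3** *Fix $r$. Let $L=3r+2$ for DL and $L=2^r$ for MC. Problem 1 can be solved with risk at most $\epsilon$, using $s_0=O_r(1)$ and $s=O_r(k^{L+1}\epsilon^{-1}\log^2(2k/\epsilon))$. Both $T$ and the running time are polynomial in $n$, $k$, $B$ and $1/\epsilon$.*

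(Proof) Put $Q=L+1$. We may assume that $k\ge Q$. For each $Q$-element set $Y\subseteq K$, take $p=1$ and let $\psi_Y(y)$ be the position of $y$ in $Y$, defined for $y\in Y$. A pattern feasible for $\psi_Y$ is the labeling of $z_1,\dots,z_m$ by a function of the same class with $Q$ ranks.

Apply Lemma 7 with $\ell=rm$ and $\Sigma=[Q]^m$, where $m>r$. Let the $\varphi_i$ be the maximal minors of the matrix with columns $(1,z_j)$. Let $\mathcal R(\sigma)$ be the set of the above labelings that occur on some array with sign vector $\sigma$. We verify the hypothesis for large $m$.

Consider a strict affine dichotomy of such an array. The affine functions weakly consistent with it form a nonzero pointed cone. An extreme ray of this cone vanishes at exactly $r$ of the points. At every other point, its sign is the sign of the corresponding minor, up to a known orientation and one common sign. So the dichotomy is determined by $\sigma$ and a *code*, consisting of those $r$ indices, the sides of those points, and the common sign. There are at most $2(2m)^r$ codes.

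A labeling is determined by at most $Q^2$ dichotomies, and the number of tuples of codes is polynomial in $m$. Fix such a tuple, and let $\sigma$ range over an affine subspace $A$ of dimension at most $rm$. For MC, we obtain at most $|A|\le2^{rm}$ labelings.

For DL, evaluate the list on $z_1,\dots,z_m$ in turn, stopping for each point at its first successful comparison. Each answer is an affine function on $A$. Call an answer *free* if it is not determined on $A$ by all the earlier answers. Each free answer lowers the remaining dimension by one, so there are at most $rm$ free answers.

Let $c_j$ be the number of free failures at $z_j$. The vector $(c_j)$ determines the whole evaluation: at $z_j$, the first $c_j$ free answers are failures, and the next one, if reached, is a success. Since $\sum_jc_j\le rm$, there are at most $\binom{rm+m}{m}\le(e(r+1))^m$ labelings.

In both cases the base of the exponential is less than $Q$. So the hypothesis of Lemma 7 holds for some $m$ depending only on $r$. We obtain one finite certificate, valid for all $k$ and $Y$, which we build into the learner.

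For each $Y$, compute $\theta_Y$ by Lemma 1, with total failure probability at most $\epsilon/3$. By Lemma 2, for every distribution on the sample examples with ranks in $Y$, some function $g-1/Q$ has edge at least $1/(2Q^2)$. Lemma 3 gives a function $F_Y(x,y)$ with $\sum_{y\in Y}F_Y(x,y)=0$ that is positive on these examples. If there are no such examples, put $F_Y=0$. Output
$$\Lambda(x)=\{y:\ F_Y(x,y)>0\text{ for every }Y\ni y\}.$$
This list contains no $Q$-element set, and it covers the sample. It is described by $O_r(k^Q\log s)$ examples and as many further bits. The compression argument of Theorem 2 completes the proof. □

## 5 Lower Bounds

### 5.1 The Number of Ratings

The following standard argument shows that $s$ in Theorem 2 is optimal up to logarithmic factors.

**Proposition 1** *Let $k\ge3$, $n\ge r$ and $\epsilon\le1/12$. Every learner for LR with $L=2$ and risk at most $\epsilon$ needs $s=\Omega((r+k)/\epsilon)$, even if it knows $W$.*

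(Proof) Let $W$ be a coordinate projection and let $v=\max(r+1,\lfloor k/3\rfloor)$. There are $v$ points, with three ranks for each, on which LR realizes all $3^v$ choices. One can use either $r+1$ affinely independent points with ranks $1,2,3$, or collinear points with ranks $3j-2,3j-1,3j$ for the $j$th point.

Let each user make these choices uniformly at random. Give the first point probability $1-12\epsilon$, and divide the rest equally among the others. At a point absent from the new sample, any list of two ranks fails with probability at least $1/3$. So the risk is at least $4\epsilon(1-12\epsilon s/(v-1))$, which forces $s\ge(v-1)/(16\epsilon)$. □

### 5.2 The Number of Guesses

Omitting one random rank gives a list of size $k-1$ with risk $1/k$. We show that in three cases it is hard to do better.

**Theorem 4** *Assume that intersections of two halfspaces are not PAC learnable, even improperly, in time polynomial in the dimension, the bit length and the inverse error. Fix $q\ge1$ and $\gamma>0$. There is no efficient few-shot learner with $L=k-1$ and risk at most $1/k-\gamma$ in any of the following cases:*

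1. *LR with $k=2$ and $r=2$.*
2. *DL with $k=q+1$ and $r=2q$.*
3. *MC with $k=2^q$ and $r=2q$.*

(Proof) Case 1 is case 2 with $q=1$. In cases 2 and 3 there is a map $c:K\to\{-1,1\}^q$ with the following property. For any linear forms $\lambda_1,\dots,\lambda_q$, some function of the class outputs $y$ wherever their sign vector is $c(y)$. For DL, let $c_l(y)=-1$ exactly when $y=l$. For MC, let $c$ be a bijection and use the scores $\sum_lc_l(y)\lambda_l$.

Suppose that a learner as in the statement exists. We construct a weak learner for an intersection of two halfspaces. After adding a constant coordinate, the target is $\{x:w_1\cdot x>0,\ w_2\cdot x>0\}$. There are finitely many instances of a given bit length, so we may assume that none lies on either hyperplane.

If the probability of a positive instance differs from $1/2$ by more than $\gamma/8$, a constant hypothesis is a weak predictor. Otherwise we can efficiently sample the conditional distributions $\mathcal D_+$ and $\mathcal D_-$ of positive and negative instances.

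Let $J=\lceil2s/\gamma\rceil$, which is a constant; we may assume $s\ge1$. Generate a user as follows. Choose $\sigma\in K^J$ uniformly. Independently draw $x_\sigma\sim\mathcal D_-$, and $x_\tau\sim\mathcal D_+$ for every other $\tau\in K^J$. For $j\in[J]$, define an item with $q$ blocks by
$$X_j=\Big(\bigotimes_{\tau:\ c_l(\tau_j)=-1}x_\tau\Big)_{l\in[q]},$$
with the factors in a fixed order. The number $e_l$ of factors in block $l$ is a constant independent of $j$. So the dimension and the bit length grow only polynomially. An example of this user is $(X_j,\sigma_j)$ for uniform $j$.

Let $W$ have $2q$ rows, where row $(i,l)$ is $w_i^{\otimes e_l}$ in block $l$ and zero elsewhere. For a given user, choose $i\in\{1,2\}$ with $w_i\cdot x_\sigma<0$. All the other numbers $w_i\cdot x_\tau$ are positive, so coordinate $(i,l)$ of $WX_j$ has sign $c_l(\sigma_j)$. Hence some function of the class maps $WX_j$ to $\sigma_j$ for all $j$. We have thus generated an instance of Problem 1 without knowing $w_1$ or $w_2$.

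To classify an instance $x$, generate the earlier users in this way. Generate the new user in the same way, but with $x_\sigma=x$. Run the learner, enforcing its time bound and list size, and draw one further example. Answer "positive" exactly when the list misses its rank.

If $x\sim\mathcal D_-$, we answer "positive" with probability at most $1/k-\gamma$. If $x\sim\mathcal D_+$, the family $(x_\tau)$ is independent of $\sigma$. With probability at least $1-s/J\ge1-\gamma/2$, the index $j$ of the further example has not been sampled before. Then $\sigma_j$ is uniform and independent of everything the learner sees. So we answer "positive" with probability at least $1/k-\gamma/2$.

The two probabilities differ by at least $\gamma/2$, so this randomized predictor has accuracy at least $1/2+\gamma/4-\gamma/8$. Sampling several settings of its randomness and validating them, together with the constant hypotheses, gives a polynomial-time weak learner under every distribution. By Schapire's theorem that weak learnability implies PAC learnability [20], this contradicts the assumption. □

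The users in this proof have finite support, so they remain valid users when $r$ or $k$ is increased. This gives the last column of the table in Section 1.

## 6 Concluding Remarks

For linear ranking functions over a shared subspace of fixed dimension, a polynomial-time learner allowed two guesses needs essentially no more ratings from a new user than a learner that knows the subspace. If intersections of two halfspaces are hard to learn, two guesses are necessary, and the larger classes need a number of guesses that grows with $r$.

The exponent in Theorem 2 is a large polynomial in $r$, and our proof of Theorem 3 gives no explicit exponent. These results therefore establish polynomial-time solvability and do not yet give practical algorithms. It remains open to reduce the exponents, to tolerate noisy ratings, and to determine the exact list sizes for DL and MC.
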